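# Learning Fixed Points with Almost as Few Samples as Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples are needed to find an approximate fixed point of an expected map $y\mapsto\mathbb E\,F(y,z)$, when $F$ is only continuous and computation is unrestricted. If a sample has $b$ bits, or more generally if the possible distributions have Kullback–Leibler radius $b$, then $\epsilon^{-2}(b/\epsilon)^{o(1)}$ samples give Euclidean residual $\epsilon$ in every dimension. Up to the subpolynomial factor, this is the cost of estimating one mean. Earlier techniques lose a polynomial factor in the dimension or in $b$. Corresponding bounds hold in the supremum norm, for non-monotone variational inequalities, and for mean-field games. The proof constructs a summary of the data by repeated posterior resampling. The same summary answers $\exp(n^{1-o(1)})$ adaptive queries from $n$ records of polynomial length in the Bayesian model of adaptive data analysis.

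## 1. Introduction

**Motivating example.** A transport authority surveys $n$ commuters. Each questionnaire determines how the respondent would travel under any pattern of congestion on $d$ road segments. The authority wants to publish a forecast that confirms itself: when the whole population responds to it, the resulting loads should be within $\epsilon$ of the forecast.

For a forecast fixed in advance the loads are means, and $O(\epsilon^{-2}\log d)$ questionnaires are enough to check it. An equilibrium forecast, however, is computed from the questionnaires. It may lie exactly where the respondents misrepresent the population. Does finding an equilibrium take substantially more data than checking one?

The same question arises for stochastic variational inequalities, min-max training, and games with a large heterogeneous population.

**Our work.** We show that the two costs differ by at most a subpolynomial factor. Let $b$ be the length of a sample, or the KL radius of the family of distributions. Then

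$$
n(\epsilon,m):=\frac{1+\log m}{\epsilon^{2}}\,\exp\!\Big(C\sqrt{\Lambda\log\Lambda}\Big),\qquad \Lambda:=3+\log\frac{b(1+\log m)}{\epsilon},\tag{1}
$$

samples suffice for every continuous fixed-point problem (Theorem 2). Here $C$ is an absolute constant, $m=1$ for the Euclidean norm, and $m=d$ for the supremum norm. No contraction, monotonicity or Lipschitz condition is used. The bound follows from a general estimator of a distribution that is accurate on tests chosen after seeing the estimate (Theorem 1).

The results concern statistical cost, and the estimator is not computationally efficient. Black-box fixed-point computation takes exponential time even when the distribution is known [12]. We do not determine whether the exponential factor in (1) can be reduced to a power of $\Lambda$.

**Related works.** Dimension-free guarantees for stochastic variational inequalities are known under monotonicity or Minty-type conditions; see [13] and [2] for recent results. Without such structure, the standard method is sample average approximation with uniform convergence [19]. For Lipschitz maps it needs $\tilde O(d/\epsilon^2)$ samples, and empirical solutions can require $\Omega(d)$ samples even in convex minimization [7].

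A second route uses statistical queries [14]. On $\{0,1\}^b$, the multiplicative-weights method of Feldman [8] finds a fixed point in $O(b/\epsilon^2)$ rounds of queries. These can be answered by differentially private mechanisms [4, 5, 10], which gives $\tilde O(\sqrt b\,\epsilon^{-3}\log d)$ samples in the supremum norm. This is the best general bound with logarithmic dependence on $d$ that we can extract from earlier work. Bound (1) replaces $\sqrt b$ by $b^{o(1)}$ and $\epsilon^{-3}$ by $\epsilon^{-2-o(1)}$.

The factor $\sqrt b$ is necessary for answering an analyst who knows the distribution [11, 20]. Elder [6] introduced a Bayesian model that removes this advantage, and showed that a large family of methods still fails after polynomially many queries. Nissim, Stemmer and Tsfadia [16] proved a lower bound against efficient mechanisms in a related model, under public-key assumptions. Section 8 shows that in these models no information-theoretic polynomial barrier exists for records of polynomial length.

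The proof draws on several known ideas. Its potential is the information bottleneck objective [22], and its goal is an approximate strong data-processing inequality [1]. Repeated conditioning until a potential stops falling appears in regularity and measure decomposition theorems [3, 21]. It also appears in the pinning lemma [15, 17], which uses a number of samples linear in $b$. Conditionally independent copies are the device behind non-Shannon information inequalities [24]. The passage from information to estimation error is in the spirit of [18, 23]. The main new ingredient is the resampling inequality in Lemma 2.

**Notations.** Logarithms are natural, and $P\phi:=\mathbb E_{z\sim P}\phi(z)$. Conditional mutual information is written $I(\cdot\,;\cdot\mid\cdot)$. Besides the chain rule and data processing, we use

$$
I(A;B\mid D)\le \mathbb E\,\mathrm{KL}\big(\mathrm{law}(A\mid B,D)\,\|\,R_D\big)\tag{2}
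$$

for any distribution $R_D$ depending only on $D$. Equality holds for $R_D=\mathrm{law}(A\mid D)$. In particular, $I(A_1,\dots,A_r;B\mid D)\le\sum_i I(A_i;B\mid D)$ when the $A_i$ are independent given $(B,D)$.

## 2. Framework

### 2.1 Background: stochastic fixed-point problems

Let $\mathcal Z$ be a standard Borel space and $\mathcal Y\subset\mathbb R^d$ a nonempty compact convex set. A known map $F:\mathcal Y\times\mathcal Z\to\mathcal Y$ is continuous in $y$ and measurable in $z$. For any distribution $P$ on $\mathcal Z$, the map

$$F_P(y):=\mathbb E_{z\sim P}F(y,z)$$

is continuous, so it has a fixed point by Brouwer's theorem. The learner receives independent samples from an unknown member $P$ of a known family $\mathcal P$. It must output $\hat y$ with small residual $\|F_P(\hat y)-\hat y\|$.

**Assumption 1.** The family $\mathcal P$ is totally bounded in total variation. There are a distribution $\nu$ and a number $b\ge1$ such that $\mathrm{KL}(P\|\nu)\le b$ for all $P\in\mathcal P$.

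Total boundedness is used only in a minimax argument. No covering number enters the bounds.

### 2.2 Tests chosen by the estimate

**Definition 1 (Tests).** A *test of size $m$* is a tuple $\phi=(\phi_1,\dots,\phi_m)$ of measurable maps from $\mathcal Z$ into the unit ball of a Euclidean space of any finite dimension. Its error is

$$\mathrm{err}_\phi(P,Q):=\max_{i\le m}\|P\phi_i-Q\phi_i\|_2 .$$

A *test rule* of size $m$ assigns such a test $\phi^Q$ to every distribution $Q$ on $\mathcal Z$. The assignment is arbitrary.

The general problem is to find an estimate $\hat Q$ that agrees with $P$ on its own test $\phi^{\hat Q}$.

### 2.3 Examples of families

**Finite records.** The family of all distributions on $\{0,1\}^b$ satisfies Assumption 1 with $\nu$ uniform. A record may encode an entire response function, for example as a circuit.

**Finite models.** Any finite family satisfies it with $b=\max\{1,\log|\mathcal P|\}$, taking $\nu$ to be the average of its members.

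**Noisy vectors.** The laws of $x+\xi$, where $x$ is any random vector in the centered ball of radius $r$ in $\mathbb R^p$ and $\xi$ is an independent standard Gaussian, satisfy it with $b=\max\{1,r^2/2\}$.

## 3. Solution for stochastic fixed-point problems

Our main estimation result is the following. It is proved in Section 7.5.

**Theorem 1 (Estimation under an arbitrary test rule).** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. For every test rule of size $m$ there is a randomized estimator $\hat Q$, with finitely many possible values and using at most $n(\epsilon,m)$ samples, such that*

$$\mathbb E\,\mathrm{err}_{\phi^{\hat Q}}(P,\hat Q)\le\epsilon\qquad\text{for every }P\in\mathcal P.$$

A fixed point is then learned in three steps.

**Step A.** For each distribution $Q$, select a fixed point $y_Q$ of $F_Q$.

**Step B.** Attach a test to $Q$. For the Euclidean norm, take the single map $F(y_Q,\cdot)$. For the supremum norm, take its $d$ coordinates.

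**Step C.** Run the estimator of Theorem 1 for this rule and output $\hat y=y_{\hat Q}$.

**Theorem 2 (Sample complexity of fixed points).** *Let Assumption 1 hold and let $\epsilon\in(0,1)$.*

1. *If $\mathcal Y$ lies in the Euclidean unit ball, then $n(\epsilon,1)$ samples suffice for $\mathbb E\|F_P(\hat y)-\hat y\|_2\le\epsilon$ for every $P\in\mathcal P$.*
2. *If $\mathcal Y\subseteq[-1,1]^d$, then $n(\epsilon,d)$ samples suffice for $\mathbb E\|F_P(\hat y)-\hat y\|_\infty\le\epsilon$ for every $P\in\mathcal P$.*

*Proof.* Since $\hat y=F_{\hat Q}(\hat y)$, the residual equals $\|F_P(\hat y)-F_{\hat Q}(\hat y)\|=\mathrm{err}_{\phi^{\hat Q}}(P,\hat Q)$. Apply Theorem 1. ∎

**Remark 1 (Optimality).** When $F$ does not depend on $y$, the problem is mean estimation. Estimating the bias of a coin gives the lower bound $\Omega(\epsilon^{-2})$ in part 1. Estimating a distribution on $M$ points in total variation, through its $d=2^M$ subset probabilities, gives $\Omega(\epsilon^{-2}\log d)$ in part 2. Both bounds are therefore optimal up to the subpolynomial factor in (1).

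## 4. Naive algorithms and stabilization

### 4.1 Two naive algorithms and their issues

The first candidate for $\hat Q$ is the empirical distribution. Let $P$ be uniform on $\{1,\dots,M\}$, let $\mathcal Y=[0,1]^{M+1}$, and put

$$F\big((y_0,\dots,y_M),z\big)=(y_z,y_1,\dots,y_M).$$

Set $y_0=1$, and for $i\ge1$ set $y_i=1$ if $i$ was sampled and $y_i=0$ otherwise. This is an empirical fixed point with true residual at least $1-n/M$, although $b$ is only about $\log M$.

The second candidate is the posterior mean under a prior on $P$. Error-correcting codes obstruct it, as observed by Elder [6]. Let $q\gg n^2$ be a power of two, and let $P$ be uniform on the graph of a random polynomial of degree at most $n$ over $\mathbb F_q$. Typically $n$ samples leave $q$ equally likely polynomials. The union of half of their graphs has $P$-mass either $1$ or $n/q$, each with posterior probability $1/2$. No estimate is accurate on this test.

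Before any sample is seen, every fixed set in this example has a mass with variance $O(1/q)$, by pairwise independence. The data themselves created the uncertain test. A good estimator must therefore forget part of what it sees.

### 4.2 Stable summaries

Until the minimax step, $P$ is drawn from a known prior with $I(P;z)\le b$. By (2), every prior on $\mathcal P$ has this property.

A *statistic* is a finite-valued random variable jointly distributed with $P$. It may depend on $P$ directly, so the learner need not be able to generate it. A *summary* is a statistic generated from samples and independent randomness. We write $S_k$ for $k$ *fresh* samples, meaning that they are i.i.d. from $P$ given $P$ and the statistics under discussion.

**Definition 2 (Stability).** A summary $W$ is *$\gamma$-stable* if every statistic $T$, coupled with $(W,P)$ in any way, satisfies

$$I(T;S_1\mid W)\le\gamma\big(1+I(T;P\mid W)\big).$$

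Thus, once $W$ is known, short advice about $P$ is of little help in predicting a fresh sample. Let $Q_W$ be the law of a fresh sample given $W$.

**Lemma 1 (Stability implies accuracy).** *If $W$ is $\gamma$-stable, then every test $\phi^W$ of size $m$ chosen as a function of $W$ satisfies*

$$\mathbb E\,\mathrm{err}_{\phi^W}(P,Q_W)\le\sqrt{12\gamma(1+\log 2m)} .$$

## 5. An algorithm for stable summaries

For an integer $k\ge1$ and $\gamma\in(0,1)$, define

$$\Delta_{k,\gamma}(W):=\sup_T\big\{I(T;S_k\mid W)-\gamma\, I(T;P\mid W)\big\},$$

where $T$ ranges over statistics. This number depends only on the joint law of $(W,P)$. Stability means $\Delta_{1,\gamma}(W)\le\gamma$.

Taking $T$ constant, and using data processing, we get

$$0\le\Delta_{k,\gamma}(W)\le I(P;S_k)\le kb.\tag{3}$$

Applying the chain rule to statistics of the form $(J,T)$ gives

$$\Delta_{k,\gamma}(W,J)\le\Delta_{k,\gamma}(W)-\big[I(J;S_k\mid W)-\gamma I(J;P\mid W)\big].\tag{4}$$

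Appending a near-optimal $T$ to $W$ would make the potential nearly zero. The learner cannot generate that $T$, so we construct a substitute from samples.

### 5.1 Posterior resampling

The following procedure uses only the joint law of $(T,W,P)$. It never observes $T$.

> **Algorithm 1: Resample$(W,T,s,\ell,\rho)$**
>
> 1. Set $t=4\ell\rho$ and $N=2^\ell-1$. Draw $t$ blocks $Z_1,\dots,Z_t$, each consisting of $s$ fresh samples.
> 2. Draw $j$ uniformly from $\{1,\dots,t\}$. Independently draw $K$, with $\mathbb P(K=a)=\frac1{a(a+1)}$ for $1\le a\le N$ and $\mathbb P(K=0)=2^{-\ell}$.
> 3. For each $1\le i<j$, draw $K$ independent values from $\mathrm{law}(T\mid W,Z_1,\dots,Z_i)$.
> 4. Return $J$, consisting of $j$, $K$ and these values. Discard the samples.

**Lemma 2 (Resampling inequality).** *Let $\ell\ge4$ and $\rho\ge2$ be integers, let $t=4\ell\rho$, and put $g:=I(T;S_s\mid W)$. Suppose that*

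$$I(T;S_{ts}\mid W)\le\rho g\qquad\text{and}\qquad g\ge4sb\,2^{-\ell}.$$

*Then the output of Algorithm 1 satisfies*

$$I(J;S_s\mid W)\ge g/2,\qquad I(J;P\mid W)\le t^2g/4 .$$

The procedure recovers half of the predictive information of $T$, however large that is. The number of blocks needs to grow only logarithmically with $b$.

**Lemma 3 (One step of progress).** *Let $\ell,\rho,t$ be as in Lemma 2. Given $k$ and $\gamma$, set*

$$r=\Big\lceil\frac{\log(1/\gamma)}{\log\rho}\Big\rceil,\qquad k'=kt^r,\qquad\gamma'=t^{-2}.$$

*Suppose that $\Delta_{k,\gamma}(W)>B\ge4k'b\,2^{-\ell}$. Then one call to Algorithm 1, using at most $k'$ samples, produces $J$ with*

$$\Delta_{k',\gamma'}(W,J)\le\Delta_{k',\gamma'}(W)-B/4 .$$

### 5.2 The full algorithm

In Lemma 3, a large potential at one scale lets us decrease the potential at a larger scale. We therefore work from the largest scale downward.

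Let $\lambda_0\ge16$ be a sufficiently large absolute integer constant, and set

$$\lambda=\max\{\lambda_0,\lceil\log(b/\gamma)\rceil\},\qquad \ell=4\lambda,\qquad h=\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil .$$

Put $\rho_0=\lambda^h$ and $\rho_i=\lambda$ for $i\ge1$. Starting from $k_0=1$ and $\gamma_0=\gamma$, define

$$t_i=4\ell\rho_i,\quad r_i=\Big\lceil\frac{\log(1/\gamma_i)}{\log\rho_i}\Big\rceil,\quad k_{i+1}=k_it_i^{r_i},\quad\gamma_{i+1}=t_i^{-2},\quad B_i=\gamma\,2^{\ell i/h}.$$

> **Algorithm 2: Stabilize$(\gamma)$**
>
> 1. Let $W$ be constant.
> 2. For $i=h-1,h-2,\dots,0$:
>    - While $\Delta_{k_i,\gamma_i}(W)>B_i$, obtain $J$ from Lemma 3 with parameters $(k_i,\gamma_i,\rho_i,B_i)$, and replace $W$ by $(W,J)$.
> 3. Return $W$.

The loop conditions concern joint laws and do not involve realized values. The schedule of calls is thus determined by the prior before any data are drawn.

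**Theorem 3 (Correctness and complexity of Algorithm 2).** *For every prior with $I(P;z)\le b$ and every $\gamma\in(0,1)$, Algorithm 2 returns a $\gamma$-stable summary. It uses at most $\gamma^{-1}\exp(C'\sqrt{\lambda\log\lambda})$ samples, where $C'$ is an absolute constant.*

**Remark 2 (Theorem 3 must depend on $b$).** Let $\theta$ be uniform on $\{0,1\}^M$, and let a sample reveal each coordinate independently with probability $1/2$. We may take $b=M$. Shearer's inequality gives $I(\theta;S_1\mid W)\ge H(\theta\mid W)/2$, so $\frac14$-stability forces $H(\theta\mid W)\le1$. A summary of $n$ samples has $H(\theta\mid W)\ge M2^{-n}\log2$. Hence $n=\Omega(\log b)$.

## 6. Applications to variational inequalities and mean-field games

Assumption 1 is in force throughout this section.

**Non-monotone variational inequalities.** Let $G:\mathcal Y\times\mathcal Z\to\mathbb R^d$ be continuous in $y$ and measurable in $z$, with $\|G\|_2\le1$. Write $G_P$ for its expectation and $\mathcal N_{\mathcal Y}(y)$ for the normal cone of $\mathcal Y$ at $y$.

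**Corollary 1.** *With $n(\epsilon,1)$ samples one can find $\hat y$ such that, for every $P\in\mathcal P$,*

$$\mathbb E\,\mathrm{dist}\big(-G_P(\hat y),\mathcal N_{\mathcal Y}(\hat y)\big)\le\epsilon .$$

*Proof.* Let $y_Q$ be a fixed point of $y\mapsto\mathrm{Proj}_{\mathcal Y}(y-G_Q(y))$. Then $-G_Q(y_Q)\in\mathcal N_{\mathcal Y}(y_Q)$. Apply Theorem 1 with the test $G(y_Q,\cdot)$. ∎

This covers first-order stationary points of nonconvex risks and first-order equilibria of nonconvex-nonconcave games on compact convex sets.

**Mean-field games with unknown types.** A player of type $z\sim P$ chooses an action $a$ from a finite set $\mathcal A$. She contributes $v(z,a)\in[0,1]^d$ to the mean field, which is the population average of the contributions. Her reward $R(z,a,y)$ is $\kappa$-Lipschitz in the mean field $y$ for the supremum norm. The *exploitability* of a policy is the largest gain of any type from deviating, at the mean field that the policy generates.

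**Corollary 2.** *From the types of $n(\epsilon,d)$ random players one can compute a policy with expected exploitability at most $(2\kappa+1)\epsilon$.*

*Proof.* We smooth the best response by a softmax, as in [9]. Let $\pi_y(a\mid z)\propto\exp(cR(z,a,y))$ with $c=\epsilon^{-1}\log|\mathcal A|$. Against $y$, this policy is $\epsilon$-optimal for every type. Apply Theorem 2 to $F(y,z)=\sum_a\pi_y(a\mid z)v(z,a)$. The policy $\pi_{\hat y}$ generates the mean field $F_P(\hat y)$, so its exploitability is at most $\epsilon+2\kappa\|F_P(\hat y)-\hat y\|_\infty$. ∎

## 7. Proof of the main results

### 7.1 Proof of Lemma 1

Since $W$ is finite-valued, we may assume that all the tests take values in one space $\mathbb R^p$. Let $i^\star$ be the first index attaining $\mathrm{err}_{\phi^W}(P,Q_W)$, and let

$$u=P\phi^W_{i^\star}-Q_W\phi^W_{i^\star}.$$

Draw $\xi$ uniformly from $\{\pm1\}^p$, independently of everything else, and let $\sigma\in\{\pm1\}$ be the sign of $\langle\xi,u\rangle$. The statistic $T=(\xi,i^\star,\sigma)$ satisfies

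$$I(T;P\mid W)=I(i^\star,\sigma;P\mid W,\xi)\le\log2m.$$

Let $\mathbb M$ be the law of $(W,T,z)$ for a fresh sample $z$. Let $\mathbb M'$ be the law obtained by redrawing $z$ from $Q_W$, independently of $T$ given $W$. By stability,

$$\mathrm{KL}(\mathbb M\|\mathbb M')=I(T;S_1\mid W)\le\gamma(1+\log2m).$$

Put $\psi=\sigma\langle\xi,\phi^W_{i^\star}(z)\rangle$. Under both laws $\xi$ is independent of $(W,i^\star,z)$, so $\psi^2$ has expectation at most $1$ under both. Khintchine's inequality gives

$$\mathbb M\psi-\mathbb M'\psi=\mathbb E|\langle\xi,u\rangle|\ge\mathbb E\|u\|_2/\sqrt3 .$$

Let $f,f'$ be densities of the two laws with respect to a common measure. By Cauchy–Schwarz and the inequality $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(\mathbb M\|\mathbb M')$,

$$(\mathbb M\psi-\mathbb M'\psi)^2\le\int\psi^2\big(\sqrt f+\sqrt{f'}\big)^2\int\big(\sqrt f-\sqrt{f'}\big)^2\le4\,\mathrm{KL}(\mathbb M\|\mathbb M').$$

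The last three displays prove the lemma. ∎

### 7.2 Proof of Lemma 2

All mutual informations in this proof are conditioned on $W$, which we omit. Construct the bl ocks $Z_1,\dots,Z_t$ so that they are fresh for $(W,T)$. Put

$$D:=I(T;Z_{\le t})\le\rho g,\qquad \nu_i:=\mathrm{law}(T\mid W,Z_{\le i}).$$

Given $(W,P,T,Z_{\le t})$, draw independent copies $T_{i,a}\sim\nu_i$ for $1\le i\le t$ and $a\ge1$. Write

$$X_j^K:=(T_{i,a})_{i\le j,\ a\le K},\qquad Y_j^K:=(T_{j,a})_{a\le K}.$$

Then $X_j^K=(X_{j-1}^K,Y_j^K)$, and Algorithm 1 returns $(j,K,X_{j-1}^K)$.

We use the following *exchange property*. Let $X$ be a collection of copies with first index at most $j$ that does not include $T_{j,a}$. Given $(W,Z_{\le j})$, each of $T$ and $T_{j,a}$ has law $\nu_j$ and is independent of $X$. Hence

$$I(T_{j,a};Z_j\mid X)=I(T;Z_j\mid X).$$

Define

$$\mu_j(K):=I(T;Z_j\mid X_j^K),\qquad\eta_j(K):=I(T;Y_j^K\mid X_{j-1}^K),\qquad A_j(K):=\frac1K\sum_{a=0}^{K-1}\mu_j(a).$$

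Note that $A_j(1)=g$. By the chain rule and data processing,

$$\sum_{j=1}^t\eta_j(K)=I(T;X_t^K)\le D\qquad\text{for every }K.\tag{5}$$

*Step 1: information about a block that was used.* The collection $X_j^{a+1}$ contains $X_j^a$ and $T_{j,a+1}$. By the exchange property,

$$I(X_j^{a+1};Z_j)-I(X_j^a;Z_j)\ge\mu_j(a).$$

Summing over $a<K$ gives

$$I(X_j^K;Z_j)\ge KA_j(K).\tag{6}$$

*Step 2: saturation.* Given $(W,P)$, the block $Z_j$ is independent of $(Z_{<j},X_{j-1}^K)$. Therefore

$$I(X_j^K;Z_j)\le I(P;Z_j)+I(Y_j^K;Z_j\mid P,Z_{<j},X_{j-1}^K).$$

The first term is at most $sb$, because conditioning on $W$ cannot increase the information between $P$ and a fresh block. By (2) with reference distribution $\nu_{j-1}^{\otimes K}$, the second term is at most

$$K\,\mathbb E\,\mathrm{KL}(\nu_j\|\nu_{j-1})=K\,I(T;Z_j\mid Z_{<j}).$$

Combining this with (6) and averaging over $j$ gives

$$\frac1t\sum_{j=1}^tA_j(K)\le\frac{sb}K+\frac Dt.\tag{7}$$

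*Step 3: information about a block that was not used.* For $0\le a<K$, the exchange property and the chain rule give

$$
\begin{aligned}
I(T_{j,a+1};Z_j\mid X_{j-1}^K,Y_j^a)&=I(T;Z_j\mid X_{j-1}^K,Y_j^a)\\
&\le I(T;Z_j,Y_j^K\mid X_{j-1}^K)=\eta_j(K)+\mu_j(K).
\end{aligned}
$$

Summing over $a$ bounds $I(Y_j^K;Z_j\mid X_{j-1}^K)$. Subtracting that bound from (6) yields

$$I(X_{j-1}^K;Z_j)\ge K\big(A_j(K)-\mu_j(K)-\eta_j(K)\big).$$

Since $(K+1)A_j(K+1)=KA_j(K)+\mu_j(K)$, this is equivalent to

$$\frac{I(X_{j-1}^K;Z_j)}{K(K+1)}\ge A_j(K)-A_j(K+1)-\frac{\eta_j(K)}{K+1}.\tag{8}$$

*Step 4: averaging.* The block $Z_j$ is fresh for $(W,X_{j-1}^K)$, and the algorithm's indices $(j,K)$ are independent of all the variables above. Hence

$$I(J;S_s)=\frac1t\sum_{j=1}^t\sum_{K=1}^N\frac{I(X_{j-1}^K;Z_j)}{K(K+1)} .$$

For $\ell\ge4$ we have

$$\mathbb EK=\sum_{a=1}^N\frac1{a+1}\le\ell\log2\le\ell-1.$$

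The differences in (8) telescope. Using (5), and (7) at $K=N+1=2^\ell$, we obtain

$$I(J;S_s)\ge g-sb\,2^{-\ell}-\frac Dt-\frac{(\ell-1)D}t\ge g-\frac g4-\frac g4=\frac g2 .$$

Finally, the copies are independent given $(W,Z_{\le t})$, and $I(T_{i,a};Z_{\le t})=I(T;Z_{\le i})\le D$. Thus

$$I(X_{j-1}^K;P)\le I(X_{j-1}^K;Z_{\le t})\le tKD.$$

Averaging gives $I(J;P)\le t\ell\rho g=t^2g/4$. ∎

### 7.3 Proof of Lemma 3

Choose $T$ with $I(T;S_k\mid W)-\gamma I(T;P\mid W)>B$, and let $g_i:=I(T;S_{kt^i}\mid W)$. Then

$$B<g_0\le g_1\le\dots\le g_r\le I(T;P\mid W)<g_0/\gamma\le\rho^rg_0 .$$

Hence some $i<r$ satisfies $g_{i+1}\le\rho g_i$. Take $s=kt^i$. Then $ts\le k'$ and $g_i>B\ge4sb2^{-\ell}$, so Lemma 2 applies. Its output satisfies

$$I(J;S_{k'}\mid W)-t^{-2}I(J;P\mid W)\ge\frac{g_i}2-\frac{g_i}4\ge\frac B4 .$$

The claim follows from (4). ∎

### 7.4 Proof of Theorem 3

We first bound the block sizes. Since $\lambda\ge16$, we have $h\ge2$, $t_0\le\lambda^{h+2}$, and $t_i\le\lambda^3$ for $i\ge1$. Also $r_0\le1+\log(1/\gamma)/(h\log\lambda)$ and $1/\gamma\le e^\lambda$. Thus

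$$t_0^{r_0}\le\lambda^{h+2}\gamma^{-1-2/h}\le\gamma^{-1}\lambda^{h+2}e^{2\lambda/h}.$$

Next, $r_1\le2h+4$ and $r_i\le6$ for $i\ge2$. Multiplying the factors $t_i^{r_i}$ gives

$$k_h\le\gamma^{-1}\lambda^{25h}e^{2\lambda/h}.\tag{9}$$

For $\lambda_0$ large enough, the right side is at most $\gamma^{-1}e^{\lambda/2}$. Consequently

$$4k_hb/\gamma\le4e^{5\lambda/2}\le2^{\ell}.\tag{10}$$

In particular, $B_i\ge\gamma\ge4k_{i+1}b2^{-\ell}$ for every $i<h$, so each use of Lemma 3 is valid.

Stage $i$ starts with $\Delta_{k_{i+1},\gamma_{i+1}}(W)\le B_{i+1}$. For $i=h-1$ this follows from (3) and (10). For smaller $i$ it is the exit condition of the preceding stage. Each pass lowers this nonnegative potential by at least $B_i/4$, so the stage ends after at most $4B_{i+1}/B_i=4\cdot2^{\ell/h}$ passes.

The exit condition of stage $0$ is $\Delta_{1,\gamma}(W)\le\gamma$, which is stability. By (9), the total number of samples is at most

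$$4h\,2^{\ell/h}k_h\le4h\,\gamma^{-1}\lambda^{25h}e^{5\lambda/h}=\gamma^{-1}\exp\big(O(\sqrt{\lambda\log\lambda})\big).\qquad∎$$

### 7.5 Proof of Theorem 1

Set $\gamma=\epsilon^2/(96(1+\log m))$, and let $n$ be the integer part of the sample bound in Theorem 3. It does not depend on the prior. Since $\lambda=O(\Lambda)$, we have $n\le n(\epsilon,m)$ for a suitable absolute constant $C$. For every prior, Theorem 3 and Lemma 1 give

$$\mathbb E\,\mathrm{err}_{\phi^W}(P,Q_W)\le\epsilon/2\tag{11}$$

for all tests of size $m$ that are functions of $W$. This includes $\phi^{Q_W}$.

It remains to remove the prior. Let $\mathcal P_0\subseteq\mathcal P$ be a finite net of radius $\zeta=\epsilon/(4(2n+1))$ in $L_1$ distance. Consider all randomized $n$-sample estimators with finitely many possible values. Their vectors of expected errors on $\mathcal P_0$ form a convex subset of $\mathbb R^{\mathcal P_0}$.

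Suppose that this set does not meet the open convex set $(-\infty,3\epsilon/4)^{\mathcal P_0}$. A separating hyperplane then has a nonnegative normal. After normalization, it is a prior on $\mathcal P_0$ under which every estimator has expected error at least $3\epsilon/4$. This contradicts (11). Hence one estimator has expected error below $3\epsilon/4$ throughout $\mathcal P_0$.

For fixed $Q$, the loss $\mathrm{err}_{\phi^Q}(P,Q)$ lies in $[0,2]$ and is $1$-Lipschitz in $P$ for the $L_1$ distance. Also $\|P^{\otimes n}-P'^{\otimes n}\|_1\le n\|P-P'\|_1$. The expected error at any $P\in\mathcal P$ is therefore at most $3\epsilon/4+(2n+1)\zeta=\epsilon$. ∎

## 8. Extension: Bayesian adaptive data analysis

In the model of Elder [6], $P$ is drawn from a public prior and a curator receives samples from it. An analyst asks $m$ queries $q_i:\mathcal Z\to[0,1]$. Each query may depend on earlier answers and on the analyst's own coins. The analyst has no other information about $P$ or the samples.

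**Theorem 4.** *For every prior on the distributions over $\{0,1\}^b$, there is a curator using $n(\epsilon,m)$ samples whose answers $a_1,\dots,a_m$ satisfy*

$$\mathbb E\max_{i\le m}|a_i-Pq_i|\le\epsilon$$

*against every analyst. In particular, for fixed $\epsilon$ and $b=\mathrm{poly}(n)$, a curator with $n$ samples can answer $\exp(n^{1-o(1)})$ adaptive queries.*

*Proof.* The curator computes the summary $W$ of Section 7.5 and answers every query $q$ by $Q_Wq$. Once the analyst's coins are fixed, the whole sequence of queries is a function of $W$. Apply (11) and average over the coins.

For the last assertion, take $1+\log m=n\epsilon^2\exp(-C''\sqrt{\log n\log\log n})$ with a large enough constant $C''$, and note that $\Lambda=O(\log n)$. ∎

By Remark 1, even non-adaptive queries cannot be answered beyond $\exp(O(n))$ in general. Theorem 4 also applies to the balanced adversaries of [16], whose sampler defines a prior. For records of polynomial length, no such adversary with polynomially many queries can defeat every computationally unbounded mechanism.
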